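\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FOL}{\mathit{FOL}}

\begin{document}
\title{Canadian Traveller Problem with Almost Correct Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the $k$-Canadian Traveller Problem with predictions, a traveller crosses a
known graph with at most $k$ hidden blocked edges, helped by a forecast of these
edges. Bampis, Escoffier and Xefteris showed that ratio $1+\epsilon$ on correct
forecasts is compatible with robustness (worst-case ratio) $O(k+k/\epsilon)$. We
show how far this extends to almost correct forecasts.

Call the errors harmless if following the forecast, and rerouting when necessary,
still yields a shortest path. We prove that on general graphs a deterministic
algorithm that keeps ratio $1+\epsilon$ under up to $\eta<k$ harmless errors has
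robustness at least $2(k-\eta)(2/\epsilon)^{\eta+1}$. This is asymptotically exact
as $\epsilon$ and $(\eta+1)/k$ tend to $0$. If all harmless errors must be
tolerated and $\epsilon$ is fixed, the optimal deterministic robustness is
exponential in $k$ for $\epsilon<2$, cubic up to logarithms for $\epsilon=2$, and
linear for $\epsilon>2$. For $\epsilon<2$ and $\eta\le k/2$ we determine the
optimal randomized robustness up to a factor $O(\min\{\eta+1,1/\epsilon\})$.

We also answer their open question on forecasts with at most one error. On
path-disjoint graphs the optimal randomized ratio is $16/7$ for $k=2$ and $k$ for
$k\ge3$. For $k\ge4$ it is $k$ on general graphs too, and we find its exact
tradeoff with the ratio on correct forecasts.
\end{abstract}

\section{Introduction}

A driver who knows the map may still learn that a road is closed only on arriving
at it. Papadimitriou and Yannakakis~\cite{PY} modelled this as the Canadian
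Traveller Problem, and Bar-Noy and Schieber~\cite{BNS} studied the version
$k$-CTP with at most $k$ closures. Bampis, Escoffier and Xefteris~\cite{BEX} gave
the driver a forecast of the closures and measured the risk of trusting it. Their
near-optimal guarantee requires the forecast to be right on every edge. We ask
what can be guaranteed when a few edges are mispredicted.

An instance consists of an undirected graph $G$ with non-negative edge costs, two
vertices $s$ and $t$, a set $B$ of edges predicted to be blocked, and a hidden set
$F$ of blocked edges, with $|B|,|F|\le k$. We assume that neither $B$ nor $F$
separates $s$ from $t$, and that every $s$--$t$ path has positive cost. The
traveller walks from $s$ to $t$ and sees whether an edge is in $F$ on visiting one
of its endpoints. The \emph{error} of the prediction is $|B\triangle F|$. The graph
is \emph{path-disjoint} if it is a union of internally disjoint $s$--$t$ paths.

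The \emph{ratio} of an algorithm on an instance is the length $ALG$ of its walk
divided by the $s$--$t$ distance $OPT$ in $G-F$. For a randomized algorithm we use
$\E[ALG]$, and the adversary is oblivious. Following Lykouris and
Vassilvitskii~\cite{LV}, the \emph{consistency} is the worst ratio when $B=F$ and
the \emph{robustness} is the worst ratio over all instances.

Without predictions, Westphal~\cite{W} proved that the optimal deterministic ratio
is $2k+1$ and that no randomized ratio is below $k+1$. The latter value is attained
on path-disjoint graphs~\cite{BW,SS}; see~\cite{DHLS} for randomization on general
graphs. Xu et al.~\cite{Xu} showed that greedy rerouting can have a ratio
exponential in $k$. Recent work treats outerplanar graphs~\cite{outer} and
grids~\cite{grids}.

With predictions, the optimal deterministic robustness for consistency below
$1+\epsilon$ is $2k-1+4k/\epsilon$, where $\epsilon\le2k$~\cite{BEX}. The same
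paper places the randomized value on path-disjoint graphs between $k+k/\epsilon$
and $k+4k/\epsilon$, where $\epsilon\le k$. For error at most $1$ on these graphs,
it places the optimal randomized ratio between $k$ and $k+1$, and asks for the
exact value when $k\ge2$.

A guarantee for perfect predictions can vanish under the slightest error.
Angelopoulos et al.~\cite{ADEL} call this brittleness and study it in one-way
trading. A common stronger requirement is to compete with the cost of following
the prediction~\cite{ACEPS,BMS}. Under that requirement, Christianson, Shen and
Wierman~\cite{CSW} proved that metrical task systems need robustness exponential in
$1/\epsilon$, and Christianson, Handina and Wierman~\cite{CHW} found a barrier at
consistency $3$ for switching algorithms in convex function chasing. For metric
matching, Ali~\cite{Ali} proved a robustness lower bound that is a power of
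$1/\epsilon$ whose exponent grows with the number of servers. These are the closest
precedents for Section~\ref{sec:tradeoffs}. They do not give bounds for $k$-CTP,
where the graph and the whole prediction are known from the start and only $k$
edges are hidden.

\subsection{Our Contribution}

Consider a traveller who follows the predicted shortest path and, on finding it
blocked, reroutes from the current position. The prediction is \emph{harmless} if
this walk has length exactly $OPT$. Such a prediction guides the traveller as well
as a correct one, so it is natural to ask for ratio $1+\epsilon$ on it. We call an
algorithm \emph{$(\epsilon,\eta)$-tolerant} if it achieves this on all harmless
predictions of error at most $\eta$. The case $\eta=0$ is ordinary consistency.

Section~\ref{sec:tradeoffs} shows that tolerance is expensive
(Table~\ref{tab:tol}). For deterministic algorithms and small $\epsilon$, each
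tolerated error multiplies the optimal robustness by about $2/\epsilon$, as long as
$\eta$ is small compared to $k$. For fixed $\eta$, randomization saves only a
constant factor. In particular, for $k\ge2$ and $\epsilon<2$, tolerating one
harmless error raises the robustness from $\Theta(k/\epsilon)$ to
$\Theta(k/\epsilon^2)$. When all harmless predictions must be tolerated,
deterministic robustness has a threshold at ratio $3$
(Corollary~\ref{cor:threshold}), whereas randomized robustness
$O(ke^{2/\epsilon})$ is always possible.

The lower bounds hold on graphs that become trees when $t$ is removed, and for
$\eta=0$ they recover the two tradeoff lower bounds of~\cite{BEX}. The algorithms
work on all graphs and do not need to know $k$. They stay within $1+\epsilon$ of
the rerouting traveller whenever that traveller reroutes at most $\eta$ times, even
if the prediction is not harmless.

\begin{table}[ht]
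\caption{Optimal robustness of $(\epsilon,\eta)$-tolerant algorithms on general
graphs, for $0<\epsilon<2$ and $0\le\eta<k$. Here
$\Lambda=\big(1+\frac{2}{\epsilon(\eta+1)}\big)^{\eta+1}$.}\label{tab:tol}
\centering
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{c|c|c}
 & Lower bound & Upper bound\\ \hline
Deterministic & $2(k-\eta)(2/\epsilon)^{\eta+1}$
 & $\frac{2(k+1)}{(1-\epsilon/2)^2}(2/\epsilon)^{\eta+1}$\\
 & Theorem~\ref{th:detlb} & Theorem~\ref{th:detub}\\ \hline
Randomized & $\frac{k-\eta}{4\min\{\eta+1,\,2/\epsilon\}}\,\Lambda$
 & $22(k+1)\Lambda$\\
 & Theorem~\ref{th:randlb} & Theorem~\ref{th:randub}\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:one} considers a single error, harmless or not, and settles the
open question of~\cite{BEX} (Table~\ref{tab:one}). Among $k\ge2$, their lower bound
of $k$ can be raised only for $k=2$. For $k\ge4$ and $0<\epsilon\le2$ we prove more:
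the best single-error ratio compatible with consistency $1+\epsilon$ is exactly
$k(2+\epsilon)^2/(8\epsilon)$, on both general and path-disjoint graphs. The
algorithms of that section know $k$, and we do not claim that their running time is
polynomial in $k$.

\begin{table}[ht]
\caption{Optimal randomized ratio on path-disjoint graphs when the error is at most
$1$. The value for $k\ge4$ also holds on general graphs.}\label{tab:one}
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{c|c|c|c}
 & $k=2$ & $k=3$ & $k\ge4$\\ \hline
Range in~\cite{BEX} & $[2,3]$ & $[3,4]$ & $[k,k+1]$\\ \hline
Exact value & $16/7$ & $3$ & $k$\\
 & Theorems~\ref{th:twolb} and~\ref{th:small} & Theorem~\ref{th:small}
 & Theorem~\ref{th:oneub}\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}

We describe the two strategies that our algorithms combine, and then the graphs
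used for the lower bounds.

\subsection{Two basic strategies}

\textsc{Backtrack}~\cite{W} ignores the prediction. It repeatedly tries a shortest
$s$--$t$ path avoiding the blocked edges it has found, and retraces its steps to
$s$ after each failure. It tries at most $k+1$ paths, each of cost at most $OPT$.
Their total cost $S$ therefore satisfies $S\le(k+1)OPT$.

\textsc{Follow} is the greedy strategy of~\cite{Xu} run on $G-B$. In stage $0$ its
route is a shortest $s$--$t$ path in $G-B$. When it sees a blocked edge on the rest
of its route, it \emph{reroutes} and starts the next stage. The new route is a
shortest path from the current vertex to $t$ that avoids $B$ and the blocked edges
seen so far. Both strategies break ties by a fixed rule.

Let $X_j$ be the distance that \textsc{Follow} walks before stage $j$ plus the cost
of the route of stage $j$. Put $X_{-1}=0$, and $X_j=\infty$ if no route is left, in
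which case \textsc{Follow} fails. The value $X_j$ is known when stage $j$ starts and
bounds the distance walked by its end. The sequence $(X_j)$ is non-decreasing,
because deleting edges does not shorten distances. The cost of \textsc{Follow} is
$\FOL=X_J$, where $J\le|F\setminus B|$ is its last stage.

Our algorithms simulate both strategies, each with only its own observations.
Between two stages of \textsc{Follow} they may make an \emph{excursion of level
$\sigma$}:
\begin{enumerate}
\item retrace the walk of \textsc{Follow} to $s$;
\item resume \textsc{Backtrack} for as long as the total cost of all the paths it
has tried, including the next one, is at most $\sigma$;
\item if $t$ was not reached, walk back to where \textsc{Follow} stopped.
\end{enumerate}
An excursion reaches $t$ if and only if $\sigma\ge S$. Steps 1 and 3 of an
excursion made just before stage $j$ cost at most $2X_{j-1}$ together. Step 2,
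summed over all excursions of level at most $\sigma$, costs at most
$2\min\{\sigma,S\}$.

Let $T$ be the last stage that such an algorithm walks ($T=-1$ if there is none),
and let $W$ be the sum of $X_{j-1}$ over its unsuccessful excursions. The stages
cost at most $X_T$, and so does a final return to $s$. Hence
\begin{equation}\label{eq:cost}
ALG\le2(X_T+W+S).
\end{equation}

\subsection{Notation and hard instances}

Throughout, $\epsilon>0$, $\eta\ge0$ is an integer, and
\[
q=\frac2\epsilon,\qquad n=\eta+1,\qquad Q_d=1+q+\dots+q^d,\qquad
\Lambda=\Big(1+\frac qn\Big)^n .
\]

\begin{definition}
A prediction is \emph{harmless} if $\FOL=OPT$. An algorithm is
\emph{$(\epsilon,\eta)$-tolerant} if $\E[ALG]\le(1+\epsilon)OPT$ whenever the
prediction is harmless and has error at most $\eta$. It is \emph{strongly
$(\epsilon,\eta)$-tolerant} if $\E[ALG]\le(1+\epsilon)\FOL$ whenever
\textsc{Follow} reroutes at most $\eta$ times.
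\end{definition}

Strong tolerance implies tolerance. We prove lower bounds for the weaker property
and upper bounds for the stronger one, so all the bounds apply to both.

Let $1\le m\le k-\eta$, $a_1,\dots,a_m>0$ and $0=x_{-1}<x_0<\dots<x_\eta$. The
\emph{comb} with these parameters has three parts:
\begin{itemize}
\item $m$ \emph{side paths} $s,u_i,t$, where $su_i$ costs $a_i$ and $u_it$ costs $0$;
\item a \emph{spine} $s=v_{-1},v_0,\dots,v_\eta$, where $v_{j-1}v_j$ costs
$x_j-x_{j-1}$;
\item an \emph{exit} $v_jt$ of cost $0$ for each $0\le j\le\eta$.
\end{itemize}
The prediction is $B=\{u_1t,\dots,u_mt\}$. We use the blocked sets
\begin{align*}
F_j&=B\cup\{v_lt:0\le l<j\} &&(0\le j\le\eta),\\
F'_i&=(B\setminus\{u_it\})\cup\{v_0t,\dots,v_\eta t\} &&(1\le i\le m).
\end{align*}
Each has at most $m+\eta\le k$ edges. On $F_j$, \textsc{Follow} walks straight along
the spine to $v_j$ and exits. So $\FOL=OPT=x_j$, and the prediction is harmless with
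error $j$. On $F'_i$ we have $OPT=a_i$.

Fix an algorithm and its random choices. Its \emph{reference run} is its walk on
$F_\eta$ up to the first visit to $v_\eta$. \emph{Phase $j$} is the part between the
first visits to $v_{j-1}$ and $v_j$. Let $A_j$ be the set of indices $i$ such that
$u_i$ is first visited in phase $j$, and write $a(A_j)=\sum_{i\in A_j}a_i$.

\begin{lemma}\label{lem:comb}
For every $(\epsilon,\eta)$-tolerant algorithm and every $0\le j\le\eta$,
\begin{equation}\label{eq:budget}
\E\Big[\sum_{l=0}^{j}\big(a(A_l)+x_{l-1}\mathbf 1_{A_l\ne\emptyset}\big)\Big]
\le\frac{x_j}{q}.
\end{equation}
Moreover, if $i\notin A_0\cup\dots\cup A_j$, then the run on $F'_i$ with the same
random choices walks at least $2x_j$ on the spine.
\end{lemma}

\begin{proof}
The reference run stays in the tree $G-t$. So phase $l$ has length at least
$x_l-x_{l-1}+2a(A_l)+2x_{l-1}\mathbf 1_{A_l\ne\emptyset}$. Until the first visit to
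$v_j$, the traveller cannot distinguish $F_j$ from $F_\eta$. Phases $0,\dots,j$ thus
have expected total length at most $(1+\epsilon)x_j$, which
gives~\eqref{eq:budget}.

The run on $F'_i$ agrees with the reference run until it reaches $u_i$ or $v_\eta$.
If $i\notin A_0\cup\dots\cup A_j$, it reaches $v_j$. All exits are blocked, so it
must come back to $s$.\qed
\end{proof}

\section{Tradeoffs between tolerance and robustness}\label{sec:tradeoffs}

The optimal deterministic algorithm \textsc{E-Backtrack} of~\cite{BEX} resumes
\textsc{Backtrack} as soon as the predicted path fails. Take a comb with $k-1$ side
paths of cost $1$ and with $x_0<x_1$ slightly above $1$. On $F_1$ that algorithm
tries all $k+1$ paths, so one harmless error brings its ratio arbitrarily close to
$2k+1$. We now determine the price of avoiding this behaviour.

\subsection{Deterministic bounds and algorithms}

In the first construction, each exit is just too close to the previous one to pay
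for going back and checking the side paths. A tolerant traveller is therefore drawn
to the end of the spine.

\begin{theorem}\label{th:detlb}
Let $\epsilon>0$ and $0\le\eta<k$. Every deterministic $(\epsilon,\eta)$-tolerant
algorithm has robustness at least
\[
2(k-\eta)\sum_{i=0}^{\eta+1}\Big(\frac2\epsilon\Big)^i-1 .
\]
\end{theorem}

\begin{proof}
Fix $0<b<q$. Take the comb with $m=k-\eta$ side paths of cost $1$ and
\[
x_j=b(m+x_{j-1})=m(b+b^2+\dots+b^{j+1}).
\]
Suppose that the reference run visits every $u_i$, and let $j$ be the last phase
with $A_j\ne\emptyset$. Then~\eqref{eq:budget} gives
$m+x_{j-1}\le x_j/q<m+x_{j-1}$, a contradiction. So the traveller reaches $v_\eta$
while some $u_i$ is still unvisited.

The adversary blocks every exit, and every edge $u_it$ except that of the last
$u_i$ to be visited. This is one of the instances $F'_i$, and it agrees with the
reference run up to $v_\eta$. Here $OPT=1$ and
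\[
ALG\ge2x_\eta+2(m-1)+1=2m(1+b+\dots+b^{\eta+1})-1 .
\]
Let $b$ tend to $q$.\qed
\end{proof}

For $\eta=0$ the bound is $2k-1+4k/\epsilon$, as in~\cite{BEX}. At $\epsilon=2$ it
is only of order $k\eta$. Side paths of many different costs then give almost
another factor $\eta$ (see Appendix~\ref{app:critical}).

\begin{theorem}\label{th:critical}
Let $\ell\ge1$ be an integer with $3\ell2^\ell\le\eta<k$. Every deterministic
$(2,\eta)$-tolerant algorithm has robustness at least
$\lfloor\frac{k-\eta}{2\ell}\rfloor4^\ell$. For $6\le\eta\le k/2$, the largest such
$\ell$ gives $\Omega(k\eta^2/\log^3\eta)$.
\end{theorem}

We turn to the upper bound. \textsc{T-Backtrack} (Algorithm~\ref{alg:det}) computes
before each stage the highest level that it can afford. It makes the excursion only
if this level is at least $\lambda$ times the previous one, since a trip that
explores little would use up budget needed later.

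\begin{algorithm}[ht]
\caption{\textsc{T-Backtrack} (stops as soon as $t$ is reached)}\label{alg:det}
\KwIn{$G,s,t,B$ and parameters $\epsilon$, $\eta$, $\lambda\ge1$}
$W\leftarrow0$, $\sigma\leftarrow0$\;
\For{$j=0,\dots,\eta$}{
  $\sigma'\leftarrow X_j/q-W-X_{j-1}$\;
  \If{$\sigma'\ge\lambda\sigma$}{
    $W\leftarrow W+X_{j-1}$, $\sigma\leftarrow\sigma'$\;
    Make an excursion of level $\sigma$\;}
  Walk stage $j$ of \textsc{Follow}\;}
Make an excursion of level $\infty$\;
\end{algorithm}

\begin{theorem}\label{th:detub}
\textsc{T-Backtrack} is strongly $(\epsilon,\eta)$-tolerant on all graphs. For a
suitable $\lambda$ depending only on $\epsilon$ and $\eta$, its robustness is at
most
\[
\frac{2(k+1)}{(1-\epsilon/2)^2}\Big(\frac2\epsilon\Big)^{\eta+1}
\quad\text{if }\epsilon<2,
\qquad\qquad
8(k+1)Q_{\eta+1}^2\quad\text{if }\epsilon\ge2 .
\]
\end{theorem}

\begin{proof}
Suppose that \textsc{Follow} reaches $t$ in stage $J\le\eta$. If the last excursion
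precedes stage $i\le J$, the final values satisfy $W+\sigma=X_i/q$. Hence
$ALG\le X_J+2(W+\sigma)\le(1+\epsilon)X_J$, which proves strong tolerance.

Now take any instance. There is always an excursion before stage $0$. If it
succeeds, then $ALG\le2S$ and we are done. Otherwise consider any unsuccessful
excursion, made before stage $i$ and leaving values $W,\sigma$. Put
\[
Z=W+\lambda\sigma,\qquad\alpha=\frac{Z}{\lambda\sigma}\ge1 .
\]
The first excursion has $\alpha=1$. We have $X_i=q(W+\sigma)\le qZ$. Until the next
excursion, each later stage $j$ fails the test, so $X_j<q(X_{j-1}+Z)$. Suppose that
stages $i,\dots,i+d-1$ are walked with no excursion between them. Induction on $d$
gives $X_{i+d-1}+Z\le Q_dZ$, that is,
\begin{equation}\label{eq:stretch}
W+X_{i+d-1}\le(\alpha Q_d-1)\lambda\sigma .
\end{equation}
If the next excursion precedes stage $i+d$ and is unsuccessful, its values are
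$W'=W+X_{i+d-1}$ and $\sigma'\ge\lambda\sigma$. Therefore
\begin{equation}\label{eq:alpha}
\alpha'=1+\frac{W'}{\lambda\sigma'}\le1+\frac{\alpha Q_d-1}{\lambda}.
\end{equation}
Apply~\eqref{eq:stretch} to the last unsuccessful excursion, with
$i+d=T+1\le\eta+1$. Since $\sigma<S$ and $\lambda\ge1$,
inequality~\eqref{eq:cost} gives
\begin{equation}\label{eq:final}
ALG\le2\lambda\alpha Q_d\,S .
\end{equation}

If $\epsilon<2$, then $q>1$ and we choose $\lambda=q/(q-1)=1/(1-\epsilon/2)$. Now
$Q_d=\lambda(q^d-1/q)$, so~\eqref{eq:alpha} becomes
$\alpha'\le\alpha q^d-(\alpha-1)/q\le\alpha q^d$. An unsuccessful excursion before
stage $i$ thus has $\alpha\le q^i$, and~\eqref{eq:final} gives
$ALG\le2\lambda^2q^{\eta+1}S$.

If $\epsilon\ge2$, choose $\lambda=2Q_{\eta+1}$. Then~\eqref{eq:alpha} preserves
$\alpha\le2$, and~\eqref{eq:final} gives $ALG\le8Q_{\eta+1}^2S$. In both cases we
conclude with $S\le(k+1)OPT$.\qed
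\end{proof}

The optimal deterministic robustness is thus $(2+o(1))k(2/\epsilon)^{\eta+1}$ as
$\epsilon$ and $(\eta+1)/k$ tend to $0$. Removing the limit on the number of errors
gives three regimes.

\begin{corollary}\label{cor:threshold}
Fix $\epsilon>0$. Among deterministic algorithms with ratio at most $1+\epsilon$ on
every harmless prediction, the optimal robustness on general graphs is
\begin{itemize}
\item between $2(2/\epsilon)^k$ and $O(k(2/\epsilon)^k)$ if $\epsilon<2$;
\item between $\Omega(k^3/\log^3k)$ and $O(k^3)$ if $\epsilon=2$;
\item $\Theta(k)$ if $\epsilon>2$.
\end{itemize}
\end{corollary}

\begin{proof}
The lower bounds are, in order, Theorem~\ref{th:detlb} with $\eta=k-1$,
Theorem~\ref{th:critical} with $\eta=\lfloor k/2\rfloor$, and
Theorem~\ref{th:detlb} with $\eta=0$. \textsc{Follow} reroutes at most $k$ times, so
the upper bounds are Theorem~\ref{th:detub} with $\eta=k$. Here $Q_{k+1}=k+2$ if
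$\epsilon=2$, and $Q_{k+1}\le\epsilon/(\epsilon-2)$ if $\epsilon>2$.\qed
\end{proof}

\subsection{Randomized bounds and algorithms}

A randomized traveller can turn back at each exit with a small probability. The
spine must now grow more slowly, so that these probabilities sum to less than $1$.

\begin{theorem}\label{th:randlb}
Let $\epsilon>0$ and $0\le\eta<k$. For every $b>1$, every randomized
$(\epsilon,\eta)$-tolerant algorithm has robustness at least
\begin{equation}\label{eq:randlb}
(k-\eta)\Big(1+2(b^n-1)\Big(1-\frac{n(b-1)}{q}\Big)\Big).
\end{equation}
If $\epsilon<2$, its robustness is therefore at least
$(k-\eta)\Lambda/(4\min\{n,q\})$.
\end{theorem}

\begin{proof}
Take the comb with $m=k-\eta$ side paths of cost $1$ and $x_j=m(b^{j+1}-1)$. Let
$p_l=\E|A_l|/m$. We have $\mathbf 1_{A_l\ne\emptyset}\ge|A_l|/m$ and
$m+x_{l-1}=mb^l$. So~\eqref{eq:budget} gives
$\sum_{l\le j}p_lb^l\le(b^{j+1}-1)/q$, or equivalently
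\[
D_j:=\sum_{l=0}^j\Big(p_l-\frac{b-1}{q}\Big)b^l\le0\qquad(0\le j\le\eta).
\]
Summation by parts yields
\[
\sum_{l=0}^\eta p_l-\frac{n(b-1)}q
=\sum_{j=0}^{\eta-1}D_j\,(b^{-j}-b^{-j-1})+D_\eta\,b^{-\eta}\le0 .
\]

Choose $i$ uniformly and run the algorithm on $F'_i$, where $OPT=1$. For fixed
random choices, the runs on $F'_1,\dots,F'_m$ agree until an open edge $u_it$ is
seen, so they visit the vertices $u_i$ in one common order. The run whose open edge
comes $r$th walks at least $2r-1$ on side paths. The average over $r$ is $m$.

With probability $1-\sum_lp_l\ge1-n(b-1)/q$, the index $i$ lies in no $A_l$. By
Lemma~\ref{lem:comb} the run then also walks $2x_\eta=2m(b^n-1)$ on the spine. The
expected cost is thus at least~\eqref{eq:randlb} for a random $i$, hence also for
some fixed $i$.

If $q>1$, take $b=(q+n)/(n+1)$. Then $1-n(b-1)/q=b/q\le1$,
so~\eqref{eq:randlb} is at least
\[
\frac{m\,b^{n+1}}q
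=m\Big(\frac1n+\frac1q\Big)\Big(\frac n{n+1}\Big)^{n+1}\Lambda
\ge\frac{m\Lambda}{4\min\{n,q\}},
\]
as claimed.\qed
\end{proof}

For $\eta=0$ and $b=1+1/\epsilon$, expression~\eqref{eq:randlb} is the bound
$k+k/\epsilon$ of~\cite{BEX}.

\textsc{T-RandBacktrack} (Algorithm~\ref{alg:rand}) spends the new budget of each
stage on a random excursion. It couples these decisions by systematic
sampling~\cite{Madow}, which forces an excursion in any run of consecutive stages
whose probabilities sum to at least $1$. Note that $p_j\le1$ by the choice of
$\sigma_j$. If $X_j=\infty$, we set $\sigma_j=\infty$ and $p_j=1$.

\begin{algorithm}[ht]
\caption{\textsc{T-RandBacktrack} (stops as soon as $t$ is reached)}\label{alg:rand}
\KwIn{$G,s,t,B$ and parameters $\epsilon$, $\eta$}
Draw $U$ uniformly from $[0,1)$ and set $\pi_{-1}\leftarrow0$\;
\For{$j=0,\dots,\eta$}{
  $\sigma_j\leftarrow\max\big\{\frac{X_j}{2q},\ \frac{X_j-X_{j-1}}q-X_{j-1}\big\}$\;
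  $p_j\leftarrow\frac{X_j-X_{j-1}}{q(X_{j-1}+\sigma_j)}$,
  $\pi_j\leftarrow\pi_{j-1}+p_j$\;
  \lIf{$[\pi_{j-1},\pi_j)$ meets $U+\mathbb Z$}{make an excursion of level $\sigma_j$}
  Walk stage $j$ of \textsc{Follow}\;}
Make an excursion of level $\infty$\;
\end{algorithm}

\begin{theorem}\label{th:randub}
For all $\epsilon>0$ and $\eta\ge0$, \textsc{T-RandBacktrack} is strongly
$(\epsilon,\eta)$-tolerant on all graphs and has robustness at most
$22(k+1)\Lambda$.
\end{theorem}

\begin{proof}
The numbers $X_j,\sigma_j,p_j$ and $S$ depend on the instance but not on $U$. An
excursion precedes stage $j\le\eta$ with probability at most $p_j$. If
\textsc{Follow} reaches $t$ in stage $J\le\eta$, then
\[
\E[ALG]\le X_J+\sum_{j=0}^J2p_j(X_{j-1}+\sigma_j)=X_J+\frac{2X_J}q=(1+\epsilon)X_J .
\]

For the robustness, let $i\in\{-1,\dots,\eta\}$ be the largest index for which $X_i$
is defined and $X_i<2qS$. Every excursion after stage $i$ has level at least $S$ and
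succeeds. Hence, in~\eqref{eq:cost},
\[
\E[W]\le\sum_{j=0}^ip_jX_{j-1}\le X_i/q\le2S .
\]
Let $Y$ be the distance from $\pi_i$ to the first point of $U+\mathbb Z$ at or after
$\pi_i$. It is uniform on $[0,1)$. We claim that
\begin{equation}\label{eq:XT}
X_T\le4eqS\,(1+qY/n)^{n-1}.
\end{equation}
This is clear if $T\le i$. If $T>i$, no excursion precedes any of the stages
$i+1,\dots,T$, so $p_{i+1}+\dots+p_T\le Y<1$. Each of these stages has $p_j<1$, which
forces $\sigma_j=X_j/(2q)<\infty$ and
\[
X_j=X_{j-1}\,\frac{1+qp_j}{1-p_j/2}.
\]
As $X_{i+1}>0$, this implies $X_i>0$. So $i\ge0$ and $1\le T-i\le\eta$. The product
of the denominators is at least $1-Y/2\ge1/2$. By the AM--GM inequality, the product
of the numerators is at most
\[
(1+qY/\eta)^\eta\le(n/\eta)^\eta(1+qY/n)^\eta\le e\,(1+qY/n)^{n-1}.
\]
With $X_i<2qS$, this proves~\eqref{eq:XT}.

Integrating over $Y$ gives $\E[X_T]\le4eS(\Lambda-1)$. By~\eqref{eq:cost},
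$\E[ALG]\le8eS(\Lambda-1)+6S\le22\Lambda S$.\qed
\end{proof}

For $\epsilon<2$ and $\eta\le k/2$, Theorems~\ref{th:randlb} and~\ref{th:randub}
differ by a factor $O(\min\{\eta+1,1/\epsilon\})$. For fixed $\eta$ they give
$\Theta(k/\epsilon^{\eta+1})$. If all harmless predictions must be tolerated,
$\epsilon<2$ and $k\ge8/\epsilon^2$, they place the optimal robustness between
$\Omega(k\epsilon e^{2/\epsilon})$ and $O(ke^{2/\epsilon})$. To see this, take
$\eta=\lfloor k/2\rfloor$ and $\eta=k$ respectively, and use
$e^{q-q^2/(2n)}\le\Lambda\le e^q$. We do not know how to remove the remaining factor.

\begin{remark}
These lower bounds need graphs that are not path-disjoint. On a path-disjoint graph
each new route of \textsc{Follow} passes through $s$, where \textsc{Backtrack} can be
run to level $X_j/q$ with no retracing. This costs at most $(1+\epsilon)\FOL$. The
traveller leaves $s$ on route $j$ only if $X_j<qS$, so the robustness is at most
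$2(k+1)(1+2/\epsilon)$ for any number of errors.
\end{remark}

\section{Analysis for a single error}\label{sec:one}

We now study randomized algorithms under the promise that the error is at most $1$.
No such algorithm has ratio below $k$, even on path-disjoint
graphs~\cite[Theorem~14]{BEX}. For $0<\beta\le1$, write
\[
\rho(\beta)=\frac{(1+\beta)^2}{4\beta}\ge1,
\qquad\text{so that}\qquad
\rho(\epsilon/2)=\frac{(2+\epsilon)^2}{8\epsilon}.
\]

\subsection{Lower bounds}

The bound $k$ can be raised in two situations: when the consistency is below $3$,
and when $k=2$.

\begin{theorem}\label{th:onelb}
Let $0<\epsilon\le2$. Every randomized algorithm with consistency at most
$1+\epsilon$ has ratio at least $k(2+\epsilon)^2/(8\epsilon)$ on some path-disjoint
instance of error $1$.
\end{theorem}

\begin{proof}
Put $\beta=\epsilon/2$. Take the comb with $\eta=0$, with $k$ side paths of cost $1$,
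and with $x_0=C=k(1+\beta)/(2\beta)\ge k$. It is path-disjoint. Let $N=|A_0|$.
By~\eqref{eq:budget}, $\E[N]\le\beta C$.

Let $F=B\setminus\{u_it\}$ for a uniform $i$, so that $OPT=1$. The run agrees with
the reference run until it reaches $u_i$ or $v_0$. For fixed random choices, its
average cost is therefore at least
\[
\frac1k\sum_{r=1}^N(2r-1)+\Big(1-\frac Nk\Big)(2N+C)\ge C-N\Big(\frac Ck-1\Big),
\]
where we used $N^2/k\le N$. The expectation of the right side is at least
$(1+\beta)C-\beta C^2/k=k\rho(\beta)$.\qed
\end{proof}

\begin{theorem}\label{th:twolb}
For $k=2$, every randomized algorithm has ratio at least $16/7$ on some
path-disjoint instance of error $1$.
\end{theorem}

\begin{proof}
Take three paths $s,u_i,t$, where $su_1,su_2,su_3$ cost $1,4,4$ and the other edges
cost $0$. Let $B=\{u_1t\}$, and let $p$ be the probability that the first move is to
$u_1$.

If $F=\emptyset$, the ratio is at least $p+4(1-p)=4-3p$. Next let $F$ consist of
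$u_1t$ and a uniformly chosen one of $u_2t,u_3t$. The traveller walks in expectation
at least $2p$ on the first path and $(4+12)/2=8$ on the other two. As $OPT=4$, one of
these two instances has ratio at least $2+p/2$. Finally,
$\frac17(4-3p)+\frac67(2+p/2)=\frac{16}7$ for every $p$.\qed
\end{proof}

\subsection{Matching upper bounds}

The main step is to choose which predicted blockages to check, and in what order.
Let $c_1,\dots,c_m,C>0$. For a list $L$ of distinct indices, possibly empty, define
\[
f_j(L)=\begin{cases}
c_j+2\sum_{i\text{ before }j\text{ in }L}c_i&\text{if }j\in L,\\[2pt]
C+2\sum_{i\in L}c_i&\text{otherwise.}
\end{cases}
\]
This is a box search game, in which the searcher may give up at price $C$ and the
payoff is relative to $c_j$. See~\cite{ALP} for box search with predictions. Against
a fixed distribution we use the classical order of Smith's ratio rule~\cite{Smith},
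and we cut it off at a random point.

\begin{lemma}\label{lem:list}
For $0<\beta\le1$ there is a random list $L$ such that
$\E[\sum_{i\in L}c_i]\le\beta C$ and $\E[f_j(L)]\le m\rho(\beta)c_j$ for every $j$.
\end{lemma}

\begin{proof}
The distributions on lists that satisfy the first condition form a non-empty
polytope. By the minimax theorem, it suffices to find, for each probability vector
$y$, such a distribution with $\sum_jy_j\E[f_j(L)]/c_j\le m\rho(\beta)$. By
continuity we may assume that all $y_j>0$. Write $y_j=w_j^2/\sum_iw_i^2$ with $w_j>0$
and $\sum_jw_j=1$. Since $\sum_iw_i^2\ge1/m$, it is enough to obtain
\begin{equation}\label{eq:dual}
\sum_j\frac{w_j^2}{c_j}\,\E[f_j(L)]\le\rho(\beta).
\end{equation}

Put $\phi_j=w_j/c_j$, and renumber so that $\phi_1\ge\dots\ge\phi_m$. Let
$p_j=\min\{1,\beta C\phi_j\}$. Draw $U$ uniformly from $[0,1)$, and list in
increasing order the indices $j$ with $p_j>U$. Then
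$\E[\sum_{i\in L}c_i]=\sum_ip_ic_i\le\beta C$. Since $L$ is a prefix of
$(1,\dots,m)$,
\[
\E[f_j(L)]=2\sum_{i<j}p_ic_i+p_jc_j+(1-p_j)C .
\]
For $i\le j$ we have $p_i/\phi_i\le p_j/\phi_j$, and hence
\[
\frac{w_j^2}{c_j}\,p_ic_i=w_iw_j\,\phi_j\,\frac{p_i}{\phi_i}\le w_iw_jp_j
=w_iw_j\min\{p_i,p_j\}.
\]
So the left side of~\eqref{eq:dual} is at most
\[
\sum_{i,j}w_iw_j\min\{p_i,p_j\}+\sum_jw_j(1-p_j)C\phi_j
\le\sum_jw_j\big(p_j+(1-p_j)C\phi_j\big).
\]
The last bracket equals $1$ if $p_j=1$. Otherwise it equals $(1+\beta)z-\beta z^2$
with $z=C\phi_j$. In both cases it is at most $\rho(\beta)$.\qed
\end{proof}

Let $C$ be the $s$--$t$ distance in $G-B$. For $e\in B$, let $P_e$ be a shortest
$s$--$t$ path in $G-(B\setminus\{e\})$, and let $c_e\le C$ be its cost. Call $e$
\emph{useful} if $c_e<C$; in that case $P_e$ contains $e$.

The algorithm \textsc{Probe}$(\beta)$ draws a list of useful edges from
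Lemma~\ref{lem:list}. It tries their paths $P_e$ in order, returning to $s$ after
each failure. If none is open, it runs \textsc{Backtrack} on $G-B$. When the error is
at most $1$, there are three cases.
\begin{enumerate}
\item[(a)] $F=B\setminus\{e\}$ with $e$ useful. Then $OPT=c_e$ and $ALG\le f_e(L)$, so
the ratio is at most $|B|\rho(\beta)$.
\item[(b)] $F=B$, or $F=B\setminus\{e\}$ with $e$ not useful. Then $OPT=C$, and the
ratio is at most $1+2\beta$.
\item[(c)] $F$ is $B$ plus one edge, which requires $|B|<k$. Then $OPT\ge C$ and
\textsc{Backtrack} costs at most $3\,OPT$, so the ratio is at most $3+2\beta$.
\end{enumerate}

\begin{theorem}\label{th:oneub}
Let $k\ge4$ be known and let $0<\epsilon\le2$. On general graphs, there is a
randomized algorithm with consistency at most $1+\epsilon$ and ratio at most
$k(2+\epsilon)^2/(8\epsilon)$ whenever the error is at most $1$. For $\epsilon=2$
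this ratio is $k$.
\end{theorem}

\begin{proof}
If $k=4$, $|B|\le3$ and $\epsilon>1$, run \textsc{Probe}$(1/2)$. Cases (a), (b) and
(c) give ratios at most $27/8$, $2$ and $4$, which suffices.

Otherwise run \textsc{Probe}$(\epsilon/2)$. Case (a) gives $k\rho(\epsilon/2)$ and
case (b) gives $1+\epsilon$. Case (c) now occurs only if $k\ge5$ or $\epsilon\le1$,
and then $3+\epsilon\le k$.\qed
\end{proof}

For smaller $k$, case (c) is too expensive and the search in $G-B$ must be
randomized as well. Appendix~\ref{app:small} does this on path-disjoint graphs, the
class for which the question of~\cite{BEX} was posed.

\begin{theorem}\label{th:small}
On path-disjoint graphs with error at most $1$ and known $k$, there are randomized
algorithms with ratio at most $3$ for $k=3$ and at most $16/7$ for $k=2$.
\end{theorem}

\appendix

\section{Proof deferred from Section~\ref{sec:tradeoffs}}\label{app:critical}

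\begin{proof}[of Theorem~\ref{th:critical}]
Here $q=1$. Put $h=2^\ell$ and $\mu=\lfloor(k-\eta)/(2\ell)\rfloor$; we may assume
$\mu\ge1$. Take the comb with $x_j=(1+1/h)^j$ for $0\le j\le\eta$. Since
$(1+1/h)^h\ge2$ and $\eta\ge3\ell h$, we have $x_\eta\ge h^3$. For each integer $g$
with $-\ell<g\le\ell$, include a group of $\mu$ side paths of cost $2^g/\mu$ each.
There are $2\ell\mu\le k-\eta$ side paths in total.

\medskip\noindent\emph{Observation.} Suppose that the side paths visited before the
reference run first reaches $v_j$ have total cost less than $2^g$. Then the
robustness is at least $2\mu x_j/2^g$.

\medskip\noindent Indeed, some path $i$ of group $g$ is still unvisited. By
Lemma~\ref{lem:comb}, the run on $F'_i$ costs at least $2x_j$, while $OPT=2^g/\mu$.

\medskip
Let $j_1<j_2$ be the first two phases $j\ge1$ with $A_j\ne\emptyset$. For $r=1,2$,
put $y_r=x_{j_r-1}$ if $j_r$ exists, and $y_r=x_\eta$ otherwise.

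By~\eqref{eq:budget}, $a(A_0)\le x_0=1$. If $y_1\ge h^2$, apply the observation at
distance $y_1$ with $g=1$. It gives robustness at least $\mu h^2$.

Otherwise $j_1$ exists and $1\le y_1<h^2$. Inequality~\eqref{eq:budget} for $j=j_1$
reads $a(A_0)+a(A_{j_1})+y_1\le(1+1/h)y_1$, so
\[
a(A_0)+a(A_{j_1})\le y_1/h .
\]
If $j_2$ exists, then~\eqref{eq:budget} for $j=j_2$ gives $y_1+y_2\le(1+1/h)y_2$, that
is, $y_2\ge hy_1$. If it does not, then $y_2=x_\eta\ge h^3\ge hy_1$ as well.

Since $2^{-\ell}\le y_1/h<2^\ell$, some group $g$ satisfies $y_1/h<2^g\le2y_1/h$. The
observation at distance $y_2$ gives robustness at least
$2\mu\cdot hy_1/(2y_1/h)=\mu h^2$.

Finally, the largest admissible $\ell$ satisfies $2^\ell=\Theta(\eta/\log\eta)$. For
$\eta\le k/2$ it gives $\mu=\Omega(k/\log\eta)$, and the second statement
follows.\qed
\end{proof}

\section{Proof deferred from Section~\ref{sec:one}}\label{app:small}

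\begin{proof}[of Theorem~\ref{th:small}]
If $|B|=k$, case (c) cannot occur. Then \textsc{Probe}$(1)$ has ratio at most $3$ for
$k=3$, and \textsc{Probe}$(1/2)$ has ratio at most $9/4<16/7$ for $k=2$. From now on
let $|B|<k$.

We search $G-B$ with a randomized strategy for one blockage, of the kind used
in~\cite{BW}, which we call \textsc{Two}. Let the two shortest $s$--$t$ paths of $G-B$
have costs $C$ and $yC$, with $y\ge1$. \textsc{Two} tries the longer one first with
probability $w=1/(1+y^2)\le1/(2y)$, and the shorter one first otherwise. After a
failure it takes the other path. Its expected cost is as follows.
\begin{itemize}
\item If both paths are open, it is $\hat C=C+w(y-1)C\le5C/4$.
\item If the longer path is blocked, it is at most $C+2wyC\le2C$.
\item If the shorter path is blocked, it is at most $yC+2y^2wC\le2yC$.
\end{itemize}
If $G-B$ has only one $s$--$t$ path, that path is open whenever the error is at most
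$1$. Then \textsc{Two} takes it, and we set $w=0$ and $y=1$. Thus \textsc{Two} costs at
most $2\,OPT$ in expectation in cases (b) and (c), and costs $\hat C$ in expectation
in case (a).

\medskip\noindent\emph{The case $k=3$.} Draw the list from Lemma~\ref{lem:list} with
$\beta=2/5$ and with $\hat C$ in place of $C$. Try the listed paths, and then run
\textsc{Two} with independent randomness. In case (a) the ratio is at most
$2\rho(2/5)=49/20$. In cases (b) and (c) the listed paths cost at most
$2\beta\hat C\le C\le OPT$ in expectation, so the ratio is at most $3$.

\medskip\noindent\emph{The case $k=2$.} If no edge is useful, \textsc{Two} alone has
ratio at most $2$. Otherwise $B=\{e\}$ with $e$ useful, and we scale the costs so that
$c_e=1$. Put $p=\min\{1,C/7\}$ and draw one uniform $U\in[0,1)$. Try $P_e$ if $U<p$.
If $t$ has not been reached, run \textsc{Two}, taking the longer path first exactly
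when $U<w$.

If $e$ is blocked, then $OPT\ge C$ and the expected cost is at most
$2p+2\,OPT\le\frac{16}7OPT$.

If $e$ is open, then $F=\emptyset$, $OPT=1$, and the expected cost is
\[
p+(1-p)C+\max\{0,w-p\}\,(y-1)C .
\]
For $C\ge7$ this equals $1$. For $C<7$ the first two terms sum to
$\frac{16}7-\frac{(4-C)^2}7$. The third term vanishes unless $w>p$, which implies
$C\le Cy<7/2$. In that case $w\le1/(2y)$ gives
\[
7(w-p)(y-1)C\le\frac1y\Big(\frac72-Cy\Big)(Cy-C)
\le\frac14\Big(\frac72-C\Big)^2\le(4-C)^2 .
\]
So the expected cost is at most $16/7$.\qed
\end{proof}

\end{document}
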